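# The Occupancy Information Ratio Pays for Its Own Distribution Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

The occupancy information ratio (OIR) of Suttle, Koppel and Liu divides the average cost of a policy by the shifted entropy of its stationary state distribution. They proved that its stationary points are globally optimal and that projected gradient descent converges at rate $O(1/t)$. Their constant involves Lipschitz moduli that deteriorate as states become more numerous or more rarely visited. We prove that a natural policy gradient method has last-iterate error $O(\tau^2R^2\log|\mathcal A|/t)$. Here $\tau$ is the mixing time, and $R$ is only logarithmic in the number of states and in the inverse of the smallest stationary probability. A smoothed variant removes the latter dependence altogether. The improvement is exponential: on a family of $n$-state problems, our method needs $O(\log^2 n)$ iterations, while projected gradient descent needs $\Omega(n/\log n)$ for every fixed stepsize. The proof uses the entropy in the objective to pay for the change of measure between the optimal and current policies. It also gives a guarantee for approximate critics whose error is averaged over on-policy states, and a linear rate for the state-action version of the OIR.

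## 1 Introduction

A policy gradient method makes progress on the states that its current policy visits, but it is judged on the states that an optimal policy visits. Convergence proofs usually bridge the two with a worst-case density ratio, called the distribution mismatch coefficient, or with a Lipschitz constant that plays the same role. In large problems these constants can be enormous.

Suttle, Koppel and Liu [1] proposed the OIR as an objective that keeps a policy exploratory and suits large state spaces. Their main results, Theorems 4 and 5 of [1], assume three things:

1. the policy class is compact and every policy in it is ergodic;
2. the map from parameters to occupancy measures is a smooth bijection onto a convex set, with an $\ell$-Lipschitz inverse;
3. the gradient of the OIR is $L$-Lipschitz.

They conclude that stationary points are globally optimal and that projected gradient descent has error $O(L\ell^2/t)$. Mismatch enters through $\ell$, and the steepness of the entropy near zero enters through $L$. The entropy thus makes the bound worse, although it was introduced to improve coverage. This raises a question:

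*Can the entropy in the OIR replace coverage assumptions, giving an $O(1/t)$ rate that scales to large state spaces?*

We show that it can. Our contributions are as follows.

- We give a quantitative form of hidden quasiconcavity. The suboptimality of a policy is bounded by an exponential moment of its advantages under its own state distribution (Theorem 1).
- We prove an explicit last-iterate $O(1/t)$ rate for a natural policy gradient method that uses one policy evaluation per step. The constant is polylogarithmic in the numbers of states and actions and in the inverse smallest stationary probability (Theorem 2).
- We remove the lower bound on stationary probabilities at the price of a $\log^2t$ factor (Theorem 3). This covers problems with transient states, which the assumptions of [1] exclude.
- We allow approximate critics, and hence log-linear policy classes with nonconvex occupancy sets. The error floor is an absolute constant times an on-policy error (Theorem 4).
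- We prove linear convergence when the OIR is formed with the state-action entropy (Theorem 5).
- We show that no sharper analysis of the scheme in [1] could give Theorem 2 (Theorem 6).

The exact convergence results concern classes defined by a convex constraint at each state. These include the tabular class, the only kind for which [1] verifies its assumptions. They do not include convex occupancy sets that couple different states. We count policy evaluations rather than samples, as does Theorem 5 of [1].

Section 2 states the problem and Section 3 reviews earlier work. Section 4 develops the tools, Section 5 gives the algorithm, and Section 6 proves the convergence results. Section 7 contains the lower bound.

## 2 Problem Formulation

**Markov Decision Processes.** Let $(\mathcal S,\mathcal A,p,c)$ be a finite MDP with $n=|\mathcal S|\ge2$, $|\mathcal A|\ge2$ and $0<c_{\min}\le c\le c_{\max}$. Write $\pi_s=\pi(\cdot|s)$, and let $P_\pi$ be the state transition matrix of $\pi$. We optimize over $\Pi=\prod_s\Pi_s$, where each $\Pi_s$ is a compact convex set of action distributions containing the uniform one.

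**Assumption 1.** There is an integer $\tau\ge1$ such that $\|P_\pi^\tau(s,\cdot)-P_\pi^\tau(s',\cdot)\|_{TV}\le1/2$ for all $\pi\in\Pi$ and all $s,s'$.

Each $\pi\in\Pi$ then has a unique stationary distribution $d_\pi$. Put
$$\lambda_\pi(s,a)=d_\pi(s)\pi(a|s),\qquad J(\pi)=\langle\lambda_\pi,c\rangle,\qquad d_{\min}=\min_{\pi\in\Pi,\,s}d_\pi(s).$$

If every policy in $\Pi$ is ergodic, as assumed in [1], then Assumption 1 holds. Indeed, the sets of policies whose $k$-step rows are at distance less than $1/2$ are open, increase with $k$, and cover the compact set $\Pi$. Continuity then also gives $d_{\min}>0$. Assumption 1 alone permits $d_{\min}=0$.

**Occupancy Information Ratio.** Let $H$ denote Shannon entropy and fix $\kappa\ge0$. The OIR is
$$\rho(\pi)=\frac{J(\pi)}{\kappa+H(d_\pi)},\tag{1}$$
with $1/\rho=0$ when the denominator vanishes. Fix a minimizer $\pi^*\in\Pi$, and write $\rho^*=\rho(\pi^*)$ and $J^*=J(\pi^*)$. We assume $\rho^*<\infty$ and measure error by
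$$\mathcal E(\pi)=J^*\Big(\frac1{\rho^*}-\frac1{\rho(\pi)}\Big)=\big(\kappa+H(d_{\pi^*})\big)\Big(1-\frac{\rho^*}{\rho(\pi)}\Big).\tag{2}$$
For finite $\rho(\pi)$, this gives $\rho(\pi)-\rho^*=\rho(\pi)\rho^*\mathcal E(\pi)/J^*$. For constant costs, $\mathcal E(\pi)=H(d_{\pi^*})-H(d_\pi)$ is the error in maximum entropy exploration.

**Two Variants.** To prove all the results at once, fix $\sigma\in[0,1/2]$ and $\beta\in\{0,1\}$, and define
$$\tilde d_\pi=(1-\sigma)d_\pi+\frac\sigma n,\qquad q(\pi)=\frac{\kappa+H(\tilde d_\pi)+\beta\sum_sd_\pi(s)H(\pi_s)}{J(\pi)}.\tag{3}$$
The main case is $\sigma=\beta=0$, where $q=1/\rho$. Taking $\sigma>0$ smooths the entropy. Taking $\sigma=0$ and $\beta=1$ replaces $H(d_\pi)$ by $H(\lambda_\pi)$.

**Constants.** Let $\Lambda=\log(n/\sigma)$ if $\sigma>0$. If $\sigma=0$, we require $d_{\min}>0$ and let $\Lambda=\log(1/d_{\min})$. In both cases $e^{-\Lambda}\le\tilde d_\pi(s)\le1$. Set
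$$C=\frac{c_{\max}}{c_{\min}},\qquad \omega=\kappa+\log(n|\mathcal A|),\qquad R=3+\Lambda+2C\omega,\qquad \Gamma=10\tau^2R^2\log|\mathcal A|.\tag{4}$$
Since $\omega>1$, we have $R\ge5$ and $C\le C\omega\le R/2$. Also, $0\le c_{\max}\,q(\pi)\le C\omega$ for every $\pi\in\Pi$.

Finally, write $\operatorname{sp}(g)=\max g-\min g$ and
$$K(\pi'\|\pi)=\sum_sd_{\pi'}(s)\,\mathrm{KL}(\pi'_s\|\pi_s).$$

## 3 Related Work

**Hidden Convexity.** The closest work is [1], which extends the analysis of Zhang et al. [2] from concave utilities to a ratio. Stochastic versions appear in [3, 4], and they also assume a Lipschitz inverse parameterization. Barakat et al. [5] replace this assumption by gradient domination, with a mismatch coefficient. The $O(1/t)$ rates in this line require a smooth utility. The smoothness constant of the entropy is of order $1/d_{\min}\ge n$.

**Natural Policy Gradient.** Our update is the natural policy gradient of Kakade [6], in its mirror descent form [7]. The potential $K(\pi^*\|\pi_t)$ comes from [8, 9]. For discounted linear rewards, Agarwal et al. [9] obtain a dimension-free $O(1/t)$ rate. Their proof uses improvement of the value at every state, which is unavailable when the reward changes with the policy. Zhou et al. [10] obtain a $\tilde O(1/t)$ rate for smooth functions of discounted values, using an inner loop. For recent analyses of linear average reward, see [11, 12]. The $O(1/t)$ bound of [12], for instance, contains a worst-case ratio of visitation measures. Online learning arguments [8, 13] tolerate changing rewards without such a ratio, but give $O(1/\sqrt t)$.

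**Maximum Entropy Exploration.** Hazan et al. [14] maximize a smoothed discounted entropy with $\tilde O(n/\epsilon^2)$ calls to a planner, and we borrow the idea of smoothing from them. Later work treats sample complexity [15], constraints [16], and concave utilities with linear function approximation [17]. Linear convergence with policy entropy [18], and of natural gradient flows with state-action entropy [19], is known in discounted problems. We know of no earlier $O(1/t)$ policy gradient guarantee for stationary state entropy whose constant is polylogarithmic in $n$ and $1/d_{\min}$, even with constant costs.

**Sources of the Tools.** Linearizing a ratio at its current value is due to Dinkelbach [20]. The divergence term in Lemma 1 reflects the monotonicity used in mean-field analyses of mirror descent [21, 22]. Lemma 2 is a relative smoothness inequality in the sense of [23]. When transitions do not depend on the state, our update is closely related to the Arimoto–Blahut algorithm [24], whose $O(1/t)$ rate is classical. The new step is to spend the divergence term on the change of measure, in Lemma 3.

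## 4 Elements of Mismatch-Free OIR Optimization

We need an exact formula for differences of $q$, a bound on how far the state distribution moves with the policy, and a change-of-measure inequality. Assumption 1 is in force throughout Sections 4–6.

### 4.1 A Performance Difference Identity

Let $\pi\in\Pi$, with all entries positive if $\beta=1$. Define the reward
$$r_\pi(s,a)=\kappa-(1-\sigma)\log\tilde d_\pi(s)-\frac\sigma n\sum_{s'}\log\tilde d_\pi(s')-\beta\log\pi(a|s)-q(\pi)c(s,a).$$
Let $\bar r_\pi(s)=\langle\pi_s,r_\pi(s,\cdot)\rangle$, and set
$$V_\pi=\sum_{k\ge0}P_\pi^k\bar r_\pi,\qquad A_\pi(s,a)=r_\pi(s,a)+\sum_{s'}p(s'|s,a)V_\pi(s')-V_\pi(s).$$
In the main case, $A_\pi$ is the advantage of the shadow reward $-\log d_\pi$ minus $1/\rho(\pi)$ times the advantage of the cost. These are the quantities estimated by the two critics of [1].

**Lemma 1.** The series defining $V_\pi$ converges, and $\langle\pi_s,A_\pi(s,\cdot)\rangle=0$ for all $s$. For every $\pi'\in\Pi$,
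$$\langle\lambda_{\pi'},A_\pi\rangle=J(\pi')\big(q(\pi')-q(\pi)\big)+\mathrm{KL}(\tilde d_{\pi'}\|\tilde d_\pi)+\beta K(\pi'\|\pi).\tag{5}$$
Moreover, for every $s$,
$$\operatorname{sp}\big(A_\pi(s,\cdot)+\beta\log\pi_s\big)\le3\tau R.\tag{6}$$

*Proof.* By definition,
$$\langle\lambda_{\pi'},r_\pi\rangle=\kappa-\sum_s\tilde d_{\pi'}(s)\log\tilde d_\pi(s)-\beta\sum_{s,a}\lambda_{\pi'}(s,a)\log\pi(a|s)-q(\pi)J(\pi').$$
Writing each cross-entropy as an entropy plus a divergence gives the right side of (5). Taking $\pi'=\pi$ shows that $\bar r_\pi$ has mean zero under $d_\pi$.

We have $\operatorname{sp}(\bar r_\pi)\le\Lambda+\log|\mathcal A|+C\omega\le R$. Assumption 1 therefore gives
$$\|P_\pi^k\bar r_\pi\|_\infty\le\operatorname{sp}(P_\pi^k\bar r_\pi)\le2^{-\lfloor k/\tau\rfloor}R.$$
Hence the series converges, $\operatorname{sp}(V_\pi)\le2\tau R$, and $V_\pi=\bar r_\pi+P_\pi V_\pi$. The last equation says that $A_\pi(s,\cdot)$ has mean zero under $\pi_s$.

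Stationarity of $d_{\pi'}$ cancels the two $V_\pi$ terms in $\langle\lambda_{\pi'},A_\pi\rangle$, which proves (5). The left side of (6) is at most $C\omega+2\tau R\le3\tau R$. ∎

### 4.2 Relative Smoothness of the Entropy

Let $h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ be the Hellinger distance. It is a metric and satisfies $h^2\le\mathrm{KL}$. We use the following theorem of Cohen et al. [25]. If any two rows of a stochastic matrix $M$ are within total variation distance $\gamma$, then $M$ contracts every $f$-divergence by the factor $\gamma$. In particular,
$$h^2(\mu M,\nu M)\le\gamma\,h^2(\mu,\nu).\tag{7}$$

**Lemma 2.** For all $\pi,\pi'\in\Pi$, we have $\mathrm{KL}(\tilde d_{\pi'}\|\tilde d_\pi)\le12\tau R\,K(\pi'\|\pi)$.

*Proof.* We bound the Hellinger distance and then convert it to a divergence. Write $d=d_\pi$, $d'=d_{\pi'}$ and $K=K(\pi'\|\pi)$.

Run each of $\pi'$ and $\pi$ for $\tau$ steps from the initial distribution $d'$. By the chain rule and stationarity of $d'$, the divergence of the first path law from the second is $\tau K$. Data processing, the triangle inequality and (7) give
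$$h(d',d)\le h(d'P_{\pi'}^\tau,d'P_\pi^\tau)+h(d'P_\pi^\tau,dP_\pi^\tau)\le\sqrt{\tau K}+\frac{h(d',d)}{\sqrt2}.$$
Thus $h^2(d',d)\le12\tau K$. Smoothing is the action of a stochastic matrix, so also $h^2(\tilde d',\tilde d)\le12\tau K$.

Next, for $u\ge0$,
$$u\log u-u+1\le\big(3+\max\{\log u,0\}\big)(\sqrt u-1)^2.$$
To check this, put $v=\sqrt u$ and use $\log v\le v-1$. If $v\le1$, the left side is at most $(v-1)^2(2v+1)$. If $v\ge1$, it equals
$$(v-1)^2\log u+2(2v-1)\log v-(v^2-1)\le(v-1)^2(\log u+3).$$

Apply this with $u=\tilde d'(s)/\tilde d(s)\le e^\Lambda$ and average under $\tilde d$. The result is $\mathrm{KL}(\tilde d'\|\tilde d)\le(3+\Lambda)h^2(\tilde d',\tilde d)\le12\tau RK$. ∎

### 4.3 Change of Measure

For distributions $\mu,\nu$ and any function $g$, the Donsker–Varadhan inequality and $\log x\le x-1$ give
$$\mathbb E_\mu g-\mathrm{KL}(\mu\|\nu)\le\log\mathbb E_\nu e^g\le\mathbb E_\nu[e^g-1].\tag{8}$$
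Since $d_{\pi'}\le2\tilde d_{\pi'}$, it follows that for $g\ge0$,
$$\mathbb E_{d_{\pi'}}g-\mathrm{KL}(\tilde d_{\pi'}\|\tilde d_\pi)\le\mathbb E_{\tilde d_\pi}[e^{2g}-1].\tag{9}$$
The divergence that (9) requires is exactly the one that (5) supplies.

## 5 Algorithm

**Algorithm 1: Information-Directed Natural Policy Gradient**

Set $\alpha=(3\tau R)^{-2}$ and let $\pi_0$ be uniform. For $t=0,1,\dots$:

1. Obtain a critic $\hat A_t$ such that, for every $s$,
$$\langle\pi_{t,s},\hat A_t(s,\cdot)\rangle=0,\qquad\operatorname{sp}\big(\hat A_t(s,\cdot)\big)\le6\tau R.\tag{10}$$
2. For every $s$, set
$$\pi_{t+1,s}=\arg\max_{x\in\Pi_s}\Big\{\langle x,\hat A_t(s,\cdot)\rangle-\alpha^{-1}\mathrm{KL}(x\|\pi_{t,s})\Big\}.\tag{11}$$

All iterates have positive entries. Otherwise the objective in (11) would have slope $+\infty$ at its maximizer in the direction of $\pi_{t,s}$. For the tabular class, (11) is the usual natural gradient step $\pi_{t+1}(a|s)\propto\pi_t(a|s)e^{\alpha\hat A_t(s,a)}$.

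We call the critic *exact* if $\hat A_t=A_{\pi_t}$. When $\beta=0$, Lemma 1 shows that the exact critic satisfies (10). In general, we measure critic error by
$$\varepsilon_t(s)=\max_a|\hat A_t(s,a)-A_{\pi_t}(s,a)|,\qquad\delta_t=\mathbb E_{\tilde d_{\pi_t}}\big[e^{2\varepsilon_t}-1\big].\tag{12}$$

## 6 Theoretical Results

### 6.1 Quantitative Hidden Quasiconcavity

Theorem 4 of [1] concerns exact stationary points. The next result bounds the error of every policy using only that policy's own state distribution.

**Theorem 1.** Let $\sigma=\beta=0$ and $d_{\min}>0$. For $\pi\in\Pi$, put $G_\pi(s)=\max_{x\in\Pi_s}\langle x,A_\pi(s,\cdot)\rangle\ge0$. Then
$$\mathcal E(\pi)\le\log\mathbb E_{d_\pi}e^{G_\pi}.$$
In particular, every first-order stationary point of $\rho$ on $\Pi$, including any on the boundary, is globally optimal.

*Proof.* Taking $\pi'=\pi^*$ in (5) gives $\mathcal E(\pi)\le\mathbb E_{d_{\pi^*}}G_\pi-\mathrm{KL}(d_{\pi^*}\|d_\pi)$. Now apply (8).

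For the second claim, apply (5) along the segment from $\pi$ to any $\pi'\in\Pi$. The divergence term is of second order, since $d_\pi$ is positive and smooth in $\pi$. Hence the derivative of $1/\rho$ at $\pi$ in the direction $\pi'-\pi$ is
$$J(\pi)^{-1}\sum_sd_\pi(s)\langle\pi'_s,A_\pi(s,\cdot)\rangle.$$
Its maximum over $\pi'\in\Pi$ is $\mathbb E_{d_\pi}G_\pi/J(\pi)$. Stationarity therefore forces $G_\pi=0$. ∎

### 6.2 Non-Asymptotic Convergence Rate

The greedy gain $G_\pi$ can be large, so its exponential moment does not directly yield a good rate. The regularized gain in (11), however, is at most $1/2$. Its exponential moment is then comparable to its mean, and its mean is controlled by the progress of one step. The next lemma makes this precise.

**Lemma 3.** Fix $\bar\pi\in\Pi$. For the iterates of Algorithm 1, write
$$q_t=q(\pi_t),\qquad\Phi_t=K(\bar\pi\|\pi_t),\qquad\Delta_t=J(\pi_{t+1})(q_{t+1}-q_t).$$
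Then $\Delta_t\ge-\delta_t/R$, and
$$J(\bar\pi)\big(q(\bar\pi)-q_t\big)+\beta\Phi_t\le\frac{\Phi_t-\Phi_{t+1}}\alpha+6\Delta_t+5\delta_t+3\sigma.\tag{13}$$
Consequently, for every $T\ge1$,
$$\sum_{t<T}J(\bar\pi)\big(q(\bar\pi)-q_t\big)\le\Gamma+8\sum_{t<T}\delta_t+3\sigma T.\tag{14}$$

*Proof.* We study a single state, bound the progress $\Delta_t$ from below, and then compare with $\bar\pi$. In the first three steps we drop the index $t$ and mark quantities at time $t+1$ by a superscript $+$. Thus $A=A_{\pi_t}$, $d=d_{\pi_t}$ and $d^+=d_{\pi_{t+1}}$.

*Step 1: a single state.* Let $\xi(s)$ be the maximum value in (11), and let $y=\|\pi_s^+-\pi_s\|_1$. The choice $x=\pi_s$ has value zero. By (10) and Pinsker's inequality,
$$0\le\xi(s)\le3\tau Ry-\frac{y^2}{2\alpha}.$$
It follows that
$$0\le\xi(s)\le\tfrac12,\qquad\|\pi_s^+-\pi_s\|_1\le6\tau R\alpha\le1/R.\tag{15}$$

The objective in (11) equals its linearization at $\pi_s^+$ minus $\alpha^{-1}\mathrm{KL}(x\|\pi_s^+)$. First-order optimality thus gives, for all $x\in\Pi_s$,
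$$\langle x,\hat A(s,\cdot)\rangle\le\xi(s)+\frac{\mathrm{KL}(x\|\pi_s)-\mathrm{KL}(x\|\pi_s^+)}\alpha.\tag{16}$$

*Step 2: progress.* Put $k=\mathrm{KL}(\tilde d^+\|\tilde d)$ and $K=K(\pi^+\|\pi)$. Both $A(s,\cdot)$ and $\hat A(s,\cdot)$ have mean zero under $\pi_s$. So (15) gives
$$\langle\pi_s^+,A(s,\cdot)\rangle\ge\langle\pi_s^+,\hat A(s,\cdot)\rangle-\frac{\varepsilon(s)}R=\xi(s)+\frac{\mathrm{KL}(\pi_s^+\|\pi_s)}\alpha-\frac{\varepsilon(s)}R.$$
By (9), $\mathbb E_{d^+}\varepsilon\le k+\delta$. Averaging under $d^+$ and using (5) with $\pi'=\pi^+$, we obtain
$$\Delta\ge\mathbb E_{d^+}\xi+(\alpha^{-1}-\beta)K-(1+1/R)k-\delta/R.$$
Since $R\ge5$, we have $\alpha^{-1}-\beta\ge36\tau R$. Lemma 2 then gives $(\alpha^{-1}-\beta)K\ge3k$, and therefore
$$\Delta\ge\mathbb E_{d^+}\xi+k-\delta/R.\tag{17}$$
In particular, $\Delta\ge-\delta/R$.

*Step 3: comparison.* Use (5) with $\pi'=\bar\pi$ and (16) with $x=\bar\pi_s$. This gives
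$$J(\bar\pi)\big(q(\bar\pi)-q(\pi)\big)+\beta\Phi\le\frac{\Phi-\Phi^+}\alpha+X,$$
where
$$X=\mathbb E_{d_{\bar\pi}}[\xi+\varepsilon]-\mathrm{KL}(\tilde d_{\bar\pi}\|\tilde d).$$

We change measure twice. First, (9) and $e^{2\xi}\le3$ give
$$X\le\mathbb E_{\tilde d}\Big[e^{2\xi}\big((1-e^{-2\xi})+(e^{2\varepsilon}-1)\big)\Big]\le3\,\mathbb E_{\tilde d}[1-e^{-2\xi}]+3\delta.$$
Second, apply (8) with $\mu=\tilde d^+$, $\nu=\tilde d$ and $g=-2\xi$. Together with (15) and (17), it gives
$$\mathbb E_{\tilde d}[1-e^{-2\xi}]\le k+2\mathbb E_{\tilde d^+}\xi\le k+2\mathbb E_{d^+}\xi+\sigma\le2\Delta+2\delta/R+\sigma.$$
Hence $X\le6\Delta+5\delta+3\sigma$, which proves (13).

*Step 4: summation.* The quantity $\Delta_t+\delta_t/R$ is nonnegative, and $c_{\max}/J(\pi_{t+1})\in[1,C]$. Since $C\le R/2$,
$$\Delta_t\le\frac{c_{\max}}{J(\pi_{t+1})}\Big(\Delta_t+\frac{\delta_t}R\Big)\le c_{\max}(q_{t+1}-q_t)+\frac{\delta_t}2.\tag{18}$$
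Insert (18) into (13), discard $\beta\Phi_t\ge0$, and sum. Since $\Phi_0\le\log|\mathcal A|$, the telescoping terms total at most
$$\alpha^{-1}\log|\mathcal A|+6C\omega\le9\tau^2R^2\log|\mathcal A|+3R\le\Gamma.\tag{19}$$
This proves (14). ∎

We can now state the main result.

**Theorem 2.** Let Assumption 1 hold and let $d_{\min}>0$. Run Algorithm 1 with $\sigma=\beta=0$ and exact critics. Then $\rho(\pi_t)$ is nonincreasing and $\sum_{t\ge0}\mathcal E(\pi_t)\le\Gamma$. For every $t\ge0$,
$$\mathcal E(\pi_t)\le\frac{10\tau^2R^2\log|\mathcal A|}{t+1},\qquad\rho(\pi_t)-\rho^*\le\frac{\rho(\pi_0)^2}{c_{\min}}\cdot\frac{10\tau^2R^2\log|\mathcal A|}{t+1},$$
where
$$R=3+\log\frac1{d_{\min}}+2\frac{c_{\max}}{c_{\min}}\big(\kappa+\log(n|\mathcal A|)\big).$$

*Proof.* Here $\delta_t=0$, so Lemma 3 shows that $q_t=1/\rho(\pi_t)$ is nondecreasing. With $\bar\pi=\pi^*$, the summands in (14) are the errors $\mathcal E(\pi_t)$. They are nonincreasing, so $(t+1)\mathcal E(\pi_t)\le\Gamma$. The bound on $\rho$ follows from (2). ∎

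Smoothing removes even the logarithmic dependence on $d_{\min}$. It changes only the reward given to the critic. The dynamics are unchanged, and the error is still that of the original OIR.

**Theorem 3.** Let Assumption 1 hold, with $d_{\min}=0$ allowed. Fix $T\ge1$, and run Algorithm 1 with $\sigma=1/(T+1)$, $\beta=0$ and exact critics. Then
$$\mathcal E(\pi_T)\le\frac{11\tau^2R^2\log|\mathcal A|}{T+1},\qquad R=3+\log\big(n(T+1)\big)+2C\omega.$$

*Proof.* Again $q_t$ is nondecreasing. Applying (14) with $T+1$ terms gives
$$J^*\big(q(\pi^*)-q_T\big)\le\frac{\Gamma+3}{T+1}.$$
Let $b$ denote binary entropy, so that $b(\sigma)\le\sigma\log(e/\sigma)$. The standard bounds on the entropy of a mixture give
$$H(d_\pi)\le H(\tilde d_\pi)\le H(d_\pi)+\sigma\log n+b(\sigma)\le H(d_\pi)+\sigma(1+\Lambda).$$
Thus $q(\pi^*)\ge1/\rho^*$ and $q_T\le1/\rho(\pi_T)+\sigma(1+\Lambda)/c_{\min}$. It follows that
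$$(T+1)\,\mathcal E(\pi_T)\le\Gamma+3+C(1+\Lambda).$$
Finally, $3+C(1+\Lambda)\le3+R^2/2\le R^2\log2$, because $R\ge5$. ∎

For constant costs and $\kappa=0$, Theorem 3 maximizes stationary entropy to accuracy $\epsilon$ in $\tilde O(\tau^2/\epsilon)$ policy evaluations. The notation hides only logarithms of $n$, $|\mathcal A|$, $\tau$ and $1/\epsilon$.

**Remark 1.** The order $1/t$ is the correct worst-case order for Algorithm 1. Fix $t\ge1$. Take two states with uniform transitions, $\kappa=0$, and two actions of costs $1$ and $1+1/t$. Then $\Gamma$ is bounded by an absolute constant. Each step changes the log-odds of the actions by at most $(\log2)/t$. After $t$ steps the expensive action still has probability at least $1/3$, so $\mathcal E(\pi_t)\ge(\log2)/(3t+1)$.

### 6.3 Convergence with Approximate Critics

Theorem 6 of [1] shows that an actor-critic scheme converges asymptotically to a neighborhood of optimality. For Algorithm 1, the effect of critic error can be bounded explicitly at finite times.

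**Theorem 4.** Let Assumption 1 hold and let $d_{\min}>0$. Run Algorithm 1 with $\sigma=\beta=0$ and any critics satisfying (10). Then
$$\frac1T\sum_{t<T}\mathcal E(\pi_t)\le\frac\Gamma T+\frac8T\sum_{t<T}\mathbb E_{d_{\pi_t}}\big[e^{2\varepsilon_t}-1\big].$$
If $\varepsilon_t(s)\le1$ for all $t$ and $s$, the last term is at most $\frac{52}T\sum_{t<T}\mathbb E_{d_{\pi_t}}\varepsilon_t$.

*Proof.* Take $\bar\pi=\pi^*$ in (14). For the last claim, use $e^{2x}-1\le(e^2-1)x$ on $[0,1]$. ∎

A critic may therefore have error of order one on states that the current policy rarely visits, however often the optimal policy visits them. The standard bounds for linear rewards [9] instead measure error under the optimal policy, or multiply it by a mismatch coefficient.

**Remark 2.** Let $\Pi$ be the tabular class, and consider log-linear policies $\pi_\theta(a|s)\propto e^{\theta^\top\phi(s,a)}$ with $\theta_0=0$. For a compatible critic $\hat A_t=w_t^\top\nabla\log\pi_{\theta_t}$ satisfying (10), the update (11) is exactly $\theta_{t+1}=\theta_t+\alpha w_t$. Theorem 4 compares these iterates with the best of all stationary policies. It requires neither injectivity of $\theta\mapsto\lambda_{\pi_\theta}$ nor convexity of its image.

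### 6.4 Linear Convergence for State-Action Entropy

The state-action entropy $H(\lambda_\pi)$ is also considered in [1]. For the corresponding ratio, the term $\beta\Phi_t$ in (13) produces a contraction.

**Theorem 5.** Let $\Pi$ be the tabular class, let Assumption 1 hold, and let $d_{\min}>0$. Take $\sigma=0$ and $\beta=1$, so that $1/q(\pi)=J(\pi)/(\kappa+H(\lambda_\pi))$. Let $\bar\pi$ maximize $q$. Then the exact critics satisfy (10), and the iterates of Algorithm 1 obey
$$J(\bar\pi)\big(q(\bar\pi)-q(\pi_t)\big)\le\frac\Gamma6\Big(1-\frac1{9\tau^2R^2}\Big)^t.$$

*Proof.* Up to a term that does not depend on the action,
$$\log\pi_{t+1,s}=(1-\alpha)\log\pi_{t,s}+\alpha\big(A_{\pi_t}(s,\cdot)+\log\pi_{t,s}\big).$$
By (6) and induction, $\operatorname{sp}(\log\pi_{t,s})\le3\tau R$. A second use of (6) gives (10).

Define $\Psi_t=\Phi_t/\alpha+6c_{\max}(q(\bar\pi)-q_t)$. By (13) and (18),
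$$\Psi_t-\Psi_{t+1}\ge\Phi_t+J(\bar\pi)\big(q(\bar\pi)-q_t\big)\ge\alpha\Psi_t,$$
where the last step uses $6\alpha C\le1$. By (19), $\Psi_0\le\Gamma$. The quantity to be bounded is at most $\Psi_t/6$. ∎

## 7 Comparison with Projected Gradient Descent

The scheme analyzed in Theorem 5 of [1] is $\theta_{t+1}=\operatorname{Proj}_\Theta(\theta_t-\eta\nabla\rho(\theta_t))$, with a fixed stepsize $\eta$. We show that its dependence on the number of states is real.

**Theorem 6.** For every $N\ge8$ there is an MDP with $N+3$ states, two actions, costs in $\{1,2\}$ and $\tau=1$ for which the following hold. Take $\kappa=0$ and the direct parameterization $\theta_s=\pi(1|s)$ on $\Theta=[0,1]^{\mathcal S}$.

1. The assumptions of Theorem 5 of [1] are satisfied.
2. For every $\eta>0$, projected gradient descent from the uniform policy has $\mathcal E(\pi_{\theta_t})\ge1/512$ for all $t\le N/(13\log(128N))$.
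3. Algorithm 1, run as in Theorem 2, has $\mathcal E(\pi_t)=O\big((\log N)^2/(t+1)\big)$.

*Proof.* The idea is that one frequently visited state forbids large steps, while many rarely visited states require them.

*The MDP.* The states are a hub, two states $u,v$, and $N$ leaves. Every transition goes to the hub with probability $1/2$. From the hub, action $a$ leads to $u$ with probability $y_a/2$ and to $v$ with probability $(1-y_a)/2$, where $y_1=1/4$ and $y_2=7/8$. From every other state, the remaining probability $1/2$ is spread uniformly over the leaves. Action 2 costs $2$ at a leaf, and all other costs are $1$.

Let $x=\theta_{\rm hub}$ and $y=7/8-5x/8$. Let $z$ be the average over leaves of the probability of action 2. The hub, $u$, $v$ and each leaf have stationary probabilities $1/2$, $y/4$, $(1-y)/4$ and $1/(4N)$, respectively. Hence
$$J=1+\frac z4,\qquad H=\frac{\log(64N)+b(y)}4.$$
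The optimum has $z=0$ and $y=1/2$. So $J^*=1$, the optimal entropy is $H^*=\frac14\log(128N)>1$, and $\mathcal E=H^*-H/J$. Also $H^*/2\le H\le H^*$.

*Claims 1 and 3.* Every policy is ergodic, and $\rho$ is smooth near $\Theta$. The map $\theta\mapsto\lambda$ is polynomial and is onto the polytope of occupancy measures. Its inverse $\theta_s=\lambda(s,1)/\sum_a\lambda(s,a)$ is Lipschitz there. This proves claim 1. The common mass on the hub gives $\tau=1$, and $d_{\min}=1/(4N)$. Claim 3 follows from Theorem 2.

*Claim 2 for $\eta\le26(H^*)^2$.* The partial derivative of $\rho$ in a leaf coordinate has magnitude $1/(4NH)$. Each such coordinate therefore moves by at most $13H^*/N$ per step. For $t\le N/(52H^*)$ we have $z\ge1/4$. Then $J\ge17/16$ and $\mathcal E\ge H^*/17$.

*Claim 2 for $\eta>26(H^*)^2$.* We have
$$\frac{\partial\rho}{\partial x}=\frac{5J}{32H^2}\log\frac{1-y}y.$$
At $x=0,\frac12,1$ the logarithm equals $-\log7$, $-\log(9/7)$ and $\log3$, respectively. In each case $\eta\,|\partial\rho/\partial x|\ge1$. The hub coordinate thus follows the sequence $\frac12,1,0,1,0,\dots$, and $|y-\frac12|\ge1/16$ at all times. Pinsker's inequality gives $b(y)\le\log2-1/128$. Therefore $\mathcal E\ge H^*-H\ge1/512$ for every $t$. ∎

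## 8 Conclusion

The entropy in the OIR contributes a divergence term to the performance difference identity, and this term pays for the mismatch between the current and optimal state distributions. As a result, natural policy gradient attains an $O(1/t)$ rate whose constant is polylogarithmic in the size of the problem. Projected gradient descent with a fixed stepsize cannot do so.

We do not know whether the factor $\tau^2$ is necessary, whether uniform mixing can be weakened to a diameter bound at the same rate, or whether a faster rate than $1/t$ is possible for the state entropy with polylogarithmic constants.
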